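# One Peeling Order for All Generalized Mean Densest Subgraph Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Veldt, Benson and Kleinberg proved that for each $p\ge1$, a peeling order tailored to $p$ approximates the $p$-mean densest subgraph within $(p+1)^{1/p}$. They asked whether a single order can serve a wide range of exponents. We determine, up to a constant factor, how well this can be done.

A deterministic near-linear time algorithm finds one order with approximation ratio $O(\sqrt{\log n}/(\log\log n)^{3/2})$ for all real $p\ge1$ simultaneously, and its ratio tends to $1$ as $p\to\infty$. On an explicit family of graphs, no order does asymptotically better. In terms of the degeneracy $\kappa$, the optimal ratio is $\Theta(\sqrt{\log\kappa}/\log\log\kappa)$. In polynomial time, the order can also be made $(1+\varepsilon)$-optimal at any prescribed exponent, at a cost of $O(1/\varepsilon)$ at the others. It then beats the original guarantee at that exponent while remaining asymptotically optimal over the whole range.

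## 1 Introduction

The $p$-mean densest subgraph problem asks for a set of nodes whose induced degrees have the largest $p$-th power mean. Veldt, Benson and Kleinberg [13] introduced it as a common generalization of the densest subgraph and maxcore problems. Their main approximation theorem concerns the algorithm GenPeel-$p$, which deletes nodes one at a time. For $p\ge1$, one of the sets that it passes through is within a factor $(p+1)^{1/p}$ of optimal. Later work made this algorithm faster [6, 7] and showed that iterating it converges to the optimum [5].

All of these algorithms must be told $p$, and an order built for one exponent can be arbitrarily bad for another [13]. Yet the purpose of the parameter is to let a user explore several notions of density in one graph. Veldt et al. therefore asked whether one ordering of the nodes can give nested subgraphs that approximate the objective for a wide range of $p$. We answer this question for $p\ge1$, the full range of their theorem.

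For a graph with $n$ nodes, $m$ edges, maximum degree $\Delta$ and degeneracy $\kappa$, the answer is governed by
$$
B(p)=1+(p-1)\sqrt{\min\{\ln(4\kappa),\ (p-1)\ln\Delta\}}. \tag{1}
$$
Our contributions are as follows.

- We compute, in $O(n+m\log^3n)$ time, one order with ratio $\big(C(p+1)B(p)\big)^{1/p}$ for every real $p\ge1$, where $C$ is an absolute constant. A polynomial-time variant is also $(1+\varepsilon)$-optimal at a prescribed exponent (Theorem 7).
- We prove that this ratio is optimal, up to an absolute constant, on every interval $[1+\delta,1+2\delta]$ of exponents. The lower bound needs no complexity assumption (Theorem 5 and Appendix A).
- We deduce that the best ratio one order can guarantee for all $p\ge1$ is $\Theta(\sqrt{\log n}/(\log\log n)^{3/2})$ (Corollary 8).
- We show that one order can beat the guarantee $(p+1)^{1/p}$ for all $p$ above a threshold of order $\sqrt{\log\kappa}$, and that this order of magnitude is optimal. Another order has ratio $2$ at every positive integer $p$ (Theorem 3).

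## 2 Technical Preliminaries

Let $G=(V,E)$ be a simple undirected graph with at least one edge. Isolated nodes can be deleted first, so we assume there are none. We also assume $\Delta\ge2$, since otherwise $V$ is optimal for every $p$. Running times count real arithmetic operations, including powers and logarithms, at unit cost. Approximation ratios are written as numbers that are at least $1$.

**The objective.** Let $\mathcal N(v)$ be the neighborhood of $v$. For $v\in S$, let $d_v(S)=|\mathcal N(v)\cap S|$. Define
$$
F_p(S)=\sum_{v\in S}d_v(S)^p,\qquad f_p(S)=\frac{F_p(S)}{|S|},\qquad f_p^*=\max_{\emptyset\ne S\subseteq V}f_p(S).
$$
The $p$-density of $S$ is $M_p(S)=f_p(S)^{1/p}$. Throughout, we write $t=p-1\ge0$.

**Observation 1.** If $T\subseteq U$, then $F_p(T)\le F_p(U)$. In particular, $f_p(V)\ge f_p^*/n$.

**Two reference sets.** Let $K$ be a maxcore, that is, a set whose minimum induced degree equals $\kappa$. It can be found in linear time [11]. Let $Z$ consist of a node of degree $\Delta$ and its neighbors.

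**Observation 2.** Every set $S$ has $F_1(S)\le2\kappa|S|$. Moreover,
$$
f_p^*\le2\kappa\Delta^t,\qquad f_p(K)\ge\kappa^p,\qquad f_p(Z)\ge\Delta^t/2 .
$$

Indeed, $S$ induces at most $\kappa|S|$ edges, $F_p(S)\le\Delta^tF_1(S)$, and $f_p(Z)\ge\Delta^p/(\Delta+1)$.

**Solvers for one exponent.** For a nondecreasing function $\lambda$, a *$\lambda$-solver* takes $p\ge1$ and returns a set $S$ with $f_p^*\le\lambda(p)f_p(S)$. We use two known solvers.

- The *exact solver* has $\lambda=1$ and runs in polynomial time by submodular minimization [13].
- The *fast solver* has $\lambda(p)=2(p+1)$. It is deterministic and runs in $O(m\log n)$ time, independently of $p$ [7, Theorem 4.2].

For completeness, we recall why the second exists. Put $\partial_v(S)=F_p(S)-F_p(S\setminus\{v\})$. The analysis of GenPeel in [13] shows that $\sum_{v\in S}\partial_v(S)\le(p+1)F_p(S)$. It also shows that $\partial_v(S)\ge f_p^*$ whenever $v$ lies in an optimal set contained in $S$. Start from $S=V$, and in each round delete all $v$ with $\partial_v(S)\le2(p+1)f_p(S)$. Each round takes $O(m)$ time and at least halves $S$. In the first round that deletes a node of a fixed optimal set, $f_p^*\le2(p+1)f_p(S)$.

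## 3 Peeling Orders for Many Exponents

A *peeling order* $\pi$ is any order in which to delete the nodes. Its *surviving sets* are $S_1\subset\dots\subset S_n=V$, where $S_j$ consists of the last $j$ nodes. Its *loss* at $p$ is
$$
L_\pi(p)=\frac{f_p^*}{\max_jf_p(S_j)} .
$$
Its *ratio* for the objective $M_p$ is $L_\pi(p)^{1/p}$. Any nested family of sets extends to a peeling order, and $L_\pi(p)\le n$ always holds by Observation 1.

In this language, the theorem of [13] says that for each $p$ there is an order with $L_\pi(p)\le p+1$. We want to choose $\pi$ before $p$.

### 3.1 Merging Orders

Several orders can share one sequence by weighted interleaving.

**Lemma 1.** *Let $\pi_1,\dots,\pi_s$ be peeling orders, and let $w_1,\dots,w_s>0$ have sum at most $1$. In polynomial time one can find an order $\pi$ with $L_\pi(p)\le L_{\pi_i}(p)/w_i$ for all $i$ and all $p\ge1$.*

*Proof.* Let $r_i(v)$ be the position of $v$ counted from the end of $\pi_i$. Give $v$ the key $\min_i r_i(v)/w_i$, and delete nodes in decreasing order of key. For any $y$, at most $\sum_i w_iy\le y$ nodes have key at most $y$. Taking $y=j/w_i$ gives a surviving set of size at most $j/w_i$ that contains the last $j$ nodes of $\pi_i$. Now apply Observation 1. ∎

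We also apply this lemma to sets, identifying a set with any order that deletes it last.

### 3.2 Comparison with Existing Guarantees

**One exponent.** The following table lists guarantees on the loss. The earlier methods are given an exponent $p_0$.

| Method | Loss at $p_0$ | Loss at other $p\ge 1$ | Time |
|---|---|---|---|
| Exact solver [13] | $1$ | none given | polynomial |
| GenPeel [13] | $p_0+1$ | none given | $O(mn)$ |
| Lazy-Greedy [6] | $(p_0+1)/(1-\varepsilon)$ | none given | $O(p_0m\log^2n/\varepsilon)$ |
| GenPeel++ [7] | $(p_0+1)/(1-\varepsilon)$ | none given | $O(m\log n/\varepsilon)$ |
| Theorem 7(a), no $p_0$ needed | $O(p_0B(p_0))$ | $O(pB(p))$ | $O(m\log^3n)$ |
| Theorem 7(b) | $1+\varepsilon$ | $O(pB(p)/\varepsilon)$ | polynomial |

We do not claim a faster algorithm for a single exponent. The improvement is that one order carries a guarantee for every exponent.

**Simple baselines.** Deleting $Z$ last gives loss at most $4\kappa$, by Observation 2. Solving $O(\log n)$ suitably spaced exponents, as is done for $L_p$ norms [8, 9], and merging the results with Lemma 1 gives ratio $O(\log n)$. The optimal bounds are asymptotically smaller than both.

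## 4 Algorithms

We first show that few sets cover an interval of exponents, which already gives several polynomial-time results. We then prove the lower bound, and finally give the algorithm that matches it.

### 4.1 Covering an Interval of Exponents

The logarithm of $f_p(S)$ is convex in $p$, so a set that is good at one exponent supplies a tangent line valid at all others. We combine this with the classical fact that $k$ tangents approximate a convex function with error $O(1/k^2)$ [3, 12]. The degeneracy enters by restricting the slopes.

**Lemma 2.** *Let $0\le a<b$ and $\eta>0$. Put $\sigma=\min\{\ln\Delta,\ \ln(4\kappa)/a\}$, with $\sigma=\ln\Delta$ if $a=0$. Let $\Lambda=(b-a)\sigma$ and $J=\lceil\Lambda/\eta\rceil$. With $J$ calls to a $\lambda$-solver and $O(Jm+J^2)$ further time, one can find at most $\lceil\sqrt{\Lambda/\eta}\,\rceil$ sets such that, for every $t\in[a,b]$, one of them, $T$, satisfies*
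$$
f_{1+t}^*\le e^{2\eta}\,\lambda(1+b)\,f_{1+t}(T).
$$

*Proof.* For a set $S$ inducing at least one edge, define
$$
g_S(t)=\ln\frac{f_{1+t}(S)}{\Delta^t}=\ln\Bigg(\frac1{|S|}\sum_{v\in S:\ d_v(S)\ge1}d_v(S)\Big(\frac{d_v(S)}{\Delta}\Big)^t\Bigg).
$$
This is the logarithm of a positive sum of exponentials. It is therefore convex, and its derivative lies in $[-\ln\Delta,0]$. Hence $g=\max_Sg_S$ is convex, nonincreasing and $(\ln\Delta)$-Lipschitz. Observation 2 gives $-\ln2\le g\le\ln(2\kappa)$ on $[0,\infty)$. For $0<t<t'$, convexity gives
$$
\frac{g(t)-g(t')}{t'-t}\le\frac{g(0)-g(t)}t\le\frac{\ln(4\kappa)}t .
$$
Thus $g$ is $\sigma$-Lipschitz on $[a,b]$.

*Candidates.* Let $t_j=a+j(b-a)/J$. For $1\le j\le J$, call the solver at $1+t_j$ to get $T_j$, and let $\ell_j$ be the tangent line of $g_{T_j}$ at $t_j$. Add $T_0=Z$ with the constant line $\ell_0=-\ln2$. Then $\ell_j\le g_{T_j}$ on $[0,\infty)$ for all $j$. Put $\hat g=\max_j\ell_j$. Since $\ell_j$ is nonincreasing, every $t\in[t_{j-1},t_j]$ satisfies
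$$
\hat g(t)\ge\ell_j(t_j)\ge g(t_j)-\ln\lambda(1+b)\ge g(t)-\eta-\ln\lambda(1+b). \tag{2}
$$

*Selection.* For $t\in[a,b]$, let $\ell^t$ be the first line attaining $\hat g(t)$, and let $\mu(t)$ be its slope. By convexity of $\hat g$, the function $\mu$ is nondecreasing. We have $\ell^t(t)\ge-\ln2$ and $\ell^t(0)\le\ln(2\kappa)$, so $t\mu(t)\ge-\ln(4\kappa)$. It follows that $\mu(t)\in[-\sigma,0]$. Therefore
$$
u(t)=\frac{t-a}{b-a}+\frac{\mu(t)+\sigma}{\sigma}
$$
is increasing and takes values in $[0,2]$.

Split $[0,2]$ into $k=\lceil\sqrt{\Lambda/\eta}\,\rceil$ equal cells. For each cell that $u$ meets, choose one $t'$ with $u(t')$ in the cell, and output the set belonging to $\ell^{t'}$. The function $u$ has $O(J)$ linear pieces and $k\le J$, so this takes $O(J^2)$ time.

Given $t$, let $t'$ be the point chosen for the cell of $u(t)$. The numbers $(t-t')/(b-a)$ and $(\mu(t)-\mu(t'))/\sigma$ have the same sign, and their sum has absolute value at most $2/k$. Their product is thus at most $1/k^2$. Using $\ell^t(t')\le\ell^{t'}(t')$, we get
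$$
\hat g(t)-\ell^{t'}(t)\le(t-t')\big(\mu(t)-\mu(t')\big)\le\Lambda/k^2\le\eta .
$$
Together with (2), this proves the lemma. ∎

**Theorem 3.** *Each of the following can be computed in polynomial time.*

*(a) An order with ratio at most $2$ at every positive integer $p$.*

*(b) An order with $L_\pi(p)\le p-1$ for every real $p\ge1+16\lceil\sqrt{\ln(4\kappa)}\,\rceil$.*

*(c) For $\varepsilon\in(0,1]$, a family of $O(\sqrt{\ln(4\Delta)/\varepsilon})$ sets, not necessarily nested, that contains a $(1+\varepsilon)$-approximation of $M_p$ for every $p\ge1$. Here the time is also polynomial in $1/\varepsilon$.*

*Proof.* We use the exact solver throughout.

(a) For each integer $1\le p\le\log_2n$, take an optimal set with weight $2^{-p}$, and apply Lemma 1. The loss at such $p$ is at most $2^p$. At larger $p$ it is at most $n\le2^p$.

(b) Let $k=\lceil\sqrt{\ln(4\kappa)}\,\rceil$. For each $\delta=16k\cdot2^j\le n$ with integer $j\ge0$, apply Lemma 2 to $[\delta,2\delta]$ with $\eta=1$. This gives at most $k$ sets, and we give each weight $8/\delta$. The weights sum to at most $1$. By Lemma 1, the loss for $t\in[\delta,2\delta]$ is at most $e^2\delta/8\le t$. For $t>n$ it is at most $n<t$.

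(c) Let $R=2\ln(4\kappa)/\varepsilon$. Apply Lemma 2 to $[0,1]$ with $\eta=\varepsilon/4$. Apply it also to $[\delta,2\delta]$ with $\eta=\varepsilon\delta/4$, for $\delta=1,2,4,\dots$ up to $R$. On these intervals the ratio is at most $e^{2\eta/p}\le e^{\varepsilon/2}\le1+\varepsilon$. For $t>R$, the set $Z$ has ratio at most $(4\kappa)^{1/p}\le e^{\varepsilon/2}$. The number of sets is at most
$$
1+\big\lceil2\sqrt{(\ln\Delta)/\varepsilon}\,\big\rceil+\sum_{\delta\le R}\big\lceil\sqrt{2R/\delta}\,\big\rceil=O\big(\sqrt{\ln(4\Delta)/\varepsilon}\big).\qquad∎
$$

### 4.2 Failure of Constant Guarantees

Part (a) suggests that a constant ratio might be possible for all real $p\ge1$. We now show that it is not. The hard graph has many components of roughly equal size. Each is best at its own exponent, and each is useful only if a substantial part of it is taken.

**The components.** Let $d\le q\le D\le q^2$ be powers of two, and put $N=q^2$. Fix a set $A\subseteq\mathbb F_q$ of size $d$ and a map $\psi:\mathbb F_q\to\{1,\dots,N/D\}$ whose fibers all have size $D/q$.

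The bipartite graph $H(q,d,D)$ has *points* $\mathbb F_q^2$ on one side and *hubs* $A\times\{1,\dots,N/D\}$ on the other. For each $a\in A$, the point $(\xi,\zeta)$ is adjacent to the hub $(a,\psi(\zeta-a\xi))$. Points have degree $d$ and hubs have degree $D$. There are $dN/D\le N$ hubs, so
$$
f_{1+t}\big(H(q,d,D)\big)\ge dD^t/2. \tag{3}
$$

The next lemma is a second-moment estimate in the style of the expander mixing lemma [1].

**Lemma 4.** *Let $0<\theta\le\min\{t,1\}$. If a set $S$ of nodes of $H(q,d,D)$ contains exactly $xN$ points, then*
$$
F_{1+t}(S)\le NdD^t\Big(x^{1+\theta}+xd^{-\theta}+x(d/D)^\theta\Big).
$$

*Proof.* Assume $x>0$, since otherwise $S$ induces no edge. Let $X$ be the set of points in $S$. For every hub $h$ of the graph, let $e_h=|\mathcal N(h)\cap X|$. Then $\sum_he_h=xNd$.

For $a\in A$, let $W_a\subseteq\mathbb R^N$ be the space of mean-zero functions on points that depend only on $\psi(\zeta-a\xi)$. For $a\ne a'$, the map $(\xi,\zeta)\mapsto(\zeta-a\xi,\ \zeta-a'\xi)$ is a bijection of $\mathbb F_q^2$. Hence the spaces $W_a$ are mutually orthogonal.

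The projection of $\mathbf 1_X$ on $W_a$ equals $e_h/D-x$ on the neighborhood of each hub $h=(a,\cdot)$. Its squared norm is $\sum_{h=(a,\cdot)}e_h^2/D-x^2N$. These $d$ squared norms sum to at most $\|\mathbf 1_X\|^2=xN$, so
$$
\sum_he_h^2\le xNd\cdot D(x+1/d).
$$
Jensen's inequality with weights $e_h/(xNd)$ now gives
$$
\sum_he_h^{1+t}\le D^{t-\theta}\sum_he_h^{1+\theta}\le xNd\,D^t(x+1/d)^\theta\le xNd\,D^t(x^\theta+d^{-\theta}).
$$
This bounds the contribution of the hubs. The points contribute at most $xNd^{1+t}\le xNd\,D^t(d/D)^\theta$. ∎

**Theorem 5.** *Let $k\ge1$ be an integer, let $0<\delta\le k$, and put $\theta=\delta/(1+\delta)$. There is a graph with*
$$
\log_2\kappa\le16k^2\qquad\text{and}\qquad\log_2n\le36k^2/\theta
$$
*such that, for any $s$ peeling orders, there is an exponent $p\in[1+\delta,1+2\delta]$ at which all of them have loss at least $\theta k/(256s)$.*

*Proof.* *Construction.* Let $u=\lceil k/\delta\rceil$, so that $k\le\delta u\le2k$. Choose a set $I$ of $k$ integers in $[\delta u,2\delta u]\subseteq[k,4k]$. Put $\rho=17k^2+8ku$ and $q=2^\rho$. For $j\in I$, define
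$$
d_j=2^{17k^2-j^2},\qquad D_j=2^{\rho+2uj},\qquad t_j=j/u,\qquad p_j=1+t_j .
$$
Then $t_j\in[\delta,2\delta]$ and $d_j\le q\le D_j\le q^2$. Both $d_j$ and $D_j/d_j$ are at least $2^{k^2}$.

Let $G$ be the disjoint union of the graphs $H(q,d_j,D_j)$. Each has $N=q^2$ points. Every subgraph with an edge contains a point, so $\kappa\le\max_jd_j\le2^{16k^2}$. We also have $n\le2kq^2$ and $\rho\le17k^2+16k^2/\delta\le17k^2/\theta$, which gives the bound on $n$. The parameters are chosen so that
$$
\frac{d_jD_j^{t_i}}{d_iD_i^{t_i}}=2^{\,i^2-j^2+2i(j-i)}=2^{-(i-j)^2}. \tag{4}
$$

*Sets that serve an exponent.* Let $\beta=\max_{i\in I}\min_\pi L_\pi(p_i)$, where $\pi$ ranges over the $s$ orders. Suppose for a contradiction that $\beta<\theta k/(256s)$. Then $8\beta\le\theta k^2\le2^{\theta k^2}$. Say that $S$ *serves* $i$ if $f_{p_i}(S)\ge f_{p_i}^*/\beta$. Every $i\in I$ is served by a surviving set of one of the orders.

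Let $x_j=x_j(S)$ be the fraction of the points of component $j$ that lie in $S$, and let $y=y(S)=\sum_jx_j$. If $S$ serves $i$, then $y>0$ and $|S|\ge yN$. Lemma 4, (3) and (4) give
$$
\frac1\beta\le\frac{f_{p_i}(S)}{f_{p_i}^*}\le\frac2y\sum_j2^{-(i-j)^2}x_j^{1+\theta}+4\cdot2^{-\theta k^2}.
$$
The last term is at most $1/(2\beta)$. Define $z_i(S)=\sum_j2^{-(i-j)^2/2}x_j$. Since $1\le1+\theta\le2$, we obtain
$$
\frac y{4\beta}\le\sum_j2^{-(i-j)^2}x_j^{1+\theta}\le z_i(S)^{1+\theta}. \tag{5}
$$
Because $\sum_{a\in\mathbb Z}2^{-a^2/2}<4$, the middle expression is less than $4$. For the same reason, $\sum_iz_i(S)\le4y(S)$ for every $S$.

*Counting.* Fix one order. By (5), each of its surviving sets that serves an index has a *level*: the integer $h\ge-2$ with $2^{-h-1}<y/(4\beta)\le2^{-h}$. For each level $h$ that occurs, let $S^h$ be the largest such set of that level.

The surviving sets are nested, and $z_i$ is monotone under inclusion. So every $i$ served at level $h$ satisfies
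$$
z_i(S^h)\ge2^{-(h+1)/(1+\theta)}\ge\tfrac12\,2^{-h/(1+\theta)} .
$$
On the other hand, $\sum_iz_i(S^h)\le16\beta\,2^{-h}$. At most $32\beta\,2^{-\gamma h}$ indices are therefore served at level $h$, where $\gamma=\theta/(1+\theta)\in[\theta/2,1/2]$.

Using $1-2^{-\gamma}\ge\gamma/2$, the order serves at most
$$
32\beta\sum_{h\ge-2}2^{-\gamma h}=\frac{32\beta\,2^{2\gamma}}{1-2^{-\gamma}}\le\frac{256\beta}\theta<\frac ks
$$
indices. The $s$ orders thus serve fewer than $k$ indices in total, a contradiction. ∎

### 4.3 An Optimal Order for All $p\ge1$

For small $\delta$, merging $k$ sets by Lemma 1 loses a factor $k$, whereas Theorem 5 forces a loss of only about $\delta k$. The lower bound turns out to be the truth. Near $p=1$, a dense set can be shrunk substantially with little loss in density, unless the maxcore is already a good substitute. Shrinking different sets by different amounts keeps them from competing for the same part of the order.

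**Lemma 6 (Thinning).** *Given a nonempty set $T$ and $x\in(0,1]$, one can deterministically find in $O(m)$ time a set $T'\subseteq T$ with $|T'|\le3x|T|$ such that, for all $p=1+t\in[1,2]$,*
$$
F_p(T')\ge\frac{x^p|T|}{32}\Big(f_p(T)-64\kappa^px^{-t}\Big).
$$

*Proof.* Write $d_v=d_v(T)$ and $\tau=32\kappa/x$. Let $Y=\{v\in T:d_v\ge\tau\}$. Observation 2 gives $|Y|\le x|T|/16$ and
$$
\sum_{v\in T\setminus Y}d_v^p\le\tau^t\cdot2\kappa|T|\le64\kappa^px^{-t}|T|. \tag{6}
$$
Partition $Y$ into classes $Y_j=\{v\in T:2^j\tau\le d_v<2^{j+1}\tau\}$ for $j\ge0$. For $X\subseteq T$, define
$$
\Phi(X)=\frac{|X|}{2x|T|}+\sum_{j:\,Y_j\ne\emptyset}\frac8{|Y_j|}\sum_{v\in Y_j}\Big(\frac{|\mathcal N(v)\cap X|}{xd_v}-1\Big)^2 .
$$
Put each node of $T$ in $X$ independently with probability $x$. For $v\in Y_j$, the square has expectation at most $1/(xd_v)\le2^{-j}/32$. Hence $\mathbb E\,\Phi\le\frac12+\sum_{j\ge0}2^{-j}/4=1$.

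The method of conditional expectations finds $X$ with $\Phi(X)\le1$. The conditional expectation of the square for $v$ depends only on its numbers of chosen and undecided neighbors. Deciding a node $v'$ therefore takes $O(1+d_{v'})$ time, for a total of $O(m)$.

Let $T'=X\cup Y$. Since $\Phi(X)\le1$, we have $|X|\le2x|T|$, so $|T'|\le3x|T|$. A node $v\in Y_j$ with fewer than $xd_v/2$ neighbors in $X$ adds more than $2/|Y_j|$ to $\Phi$. So at least half the nodes of each $Y_j$ have degree at least $x2^j\tau/2$ in $T'$. This degree is at least $x/4$ times the degree in $T$ of any node of $Y_j$. It follows that
$$
F_p(T')\ge\frac12\Big(\frac x4\Big)^p\sum_{v\in Y}d_v^p\ge\frac{x^p}{32}\sum_{v\in Y}d_v^p .
$$
Combining this with (6) completes the proof. ∎

Write $\mathrm{Thin}(T,x)$ for this set when $x<1$, and let $\mathrm{Thin}(T,1)=T$. Define
$$
\Lambda(\delta)=\min\{\ln(4\kappa),\ \delta\ln\Delta\},\qquad k_\delta=\big\lceil\sqrt{\Lambda(\delta)}\,\big\rceil,\qquad w_\delta=\frac1{1+\delta k_\delta}.
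$$
The algorithm places weighted sets in *slots* indexed by the integers. Slot $c$ corresponds to surviving sets of size $O(2^c)$. The *load* of a slot is the total weight placed in it.

> **Algorithm AllPeel**
>
> 1. Place the maxcore $K$ in slot $\lceil\log_2|K|\rceil$ with weight $1$.
> 2. For $\delta=2^b$, with $b$ decreasing from $\lfloor\log_2n\rfloor$ to $-\lceil\log_2\log_2\Delta\rceil$, apply Lemma 2 to $[\delta,2\delta]$ with $\eta=1$ and the fast solver. For each resulting set $T$ in turn:
>    - Let $c_T=\lceil\log_2(|T|/w_\delta)\rceil$.
>    - Choose $h\in\{0,\dots,\lceil1/\delta\rceil-1\}$ minimizing the current load of slot $c_T-h$.
>    - Place $\mathrm{Thin}(T,2^{-h})$ in slot $c_T-h$ with weight $w_\delta$.
> 3. Give each node the index of the smallest slot in which it appears, or $+\infty$ if there is none. Delete nodes in decreasing order of this index.

We can now prove our main result.

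**Theorem 7.** *There is an absolute constant $C$ such that the following hold, with $B$ as in (1).*

*(a) AllPeel runs in $O(n+m\log^3n)$ time and returns an order $\pi$ with*
$$
L_\pi(p)\le C(p+1)B(p)\qquad\text{for every real }p\ge1 .
$$

*(b) Given $p_0\ge1$ and $\varepsilon>0$, one can find in polynomial time an order $\pi'$ with $L_{\pi'}(p_0)\le1+\varepsilon$ and $L_{\pi'}(p)\le(1+1/\varepsilon)\,C(p+1)B(p)$ for every real $p\ge1$.*

*Proof.* *Running time.* There are $O(\log n)$ values of $\delta$. Each needs $\lceil\Lambda(\delta)\rceil=O(\log n)$ solver calls, each taking $O(m\log n)$ time. These calls dominate the remaining work.

*Loads.* The sets for one value $\delta'$ have total weight at most $k_{\delta'}w_{\delta'}\le1/\delta'$. While $\delta$ is being processed, the total weight in all slots is therefore at most $1+2/\delta\le3\lceil1/\delta\rceil$. The least loaded of the $\lceil1/\delta\rceil$ available slots has load at most $3$. Every weight is at most $1$, so no load ever exceeds $4$.

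*Sizes.* Suppose that $T'=\mathrm{Thin}(T,x)$ is placed in slot $c$ with weight $w$. This includes $T=K$, with $x=w=1$. By the choice of slot,
$$
x|T|/w\le2^c\le2x|T|/w,
$$
and so $|T'|\le3w2^c$. Let $U_c$ be the union of all sets in slots up to $c$. If it is nonempty, it is a surviving set of $\pi$. It contains $T'$, and the load bound gives
$$
|U_c|\le\sum_{c'\le c}12\cdot2^{c'}=24\cdot2^c\le48x|T|/w .
$$
Fix $p=1+t$, and let $\varphi$ be the largest value of $f_p$ on a surviving set. By Observations 1 and 2,
$$
\varphi\ge\frac{w\,F_p(T')}{48\,x|T|},\qquad\text{and in particular}\qquad\varphi\ge\frac{\kappa^p}{48}. \tag{7}
$$

*Extreme exponents.* If $t\le1/\log_2\Delta$, then $f_p^*\le2\kappa\Delta^t\le4\kappa^p\le192\varphi$. If $t>n$, then $L_\pi(p)\le n<p$.

*Remaining exponents.* Otherwise $t\in[\delta,2\delta]$ for some $\delta$ used by the algorithm. By Lemma 2, one of the sets $T$ for this $\delta$ satisfies
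$$
f_p^*\le4e^2(1+\delta)f_p(T)\le30p\,f_p(T). \tag{8}
$$
Let $x=2^{-h}$ be its thinning factor, and let $T'$ be the set placed. We claim that
$$
\varphi\ge\frac{w_\delta f_p(T)}{48\cdot512}. \tag{9}
$$
If $h=0$, then $T'=T$ and (9) follows from the first part of (7). If $f_p(T)\le512\kappa^p$, it follows from the second part.

In the remaining case, $1\le h<1/\delta$ and $f_p(T)>512\kappa^p$. Since $\delta$ is a power of two, $\delta\le1/2$. Thus $t\le1$ and $x^t=2^{-ht}\ge1/4$. Lemma 6 gives
$$
F_p(T')\ge\frac{x|T|}{128}\big(f_p(T)-256\kappa^p\big)\ge\frac{x|T|f_p(T)}{256},
$$
and (9) again follows from (7).

Finally, $1/w_\delta\le1+t+t\sqrt{\Lambda(t)}=B(p)+t$. We have $t\le2B(p)$: this is clear for $t\le1$, and for $t\ge1$ it follows from $\Lambda(t)\ge\ln2$. Hence $1/w_\delta\le3B(p)$, and (8) and (9) prove (a).

For (b), use Lemma 1 to merge an optimal set for $p_0$, with weight $1/(1+\varepsilon)$, and the order $\pi$, with weight $\varepsilon/(1+\varepsilon)$. ∎

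For any $\varepsilon<1$, the order in (b) has loss below $p_0+1$ at $p_0$, so it strictly improves the guarantee of GenPeel-$p_0$. On every fixed graph, the ratios in (a) and (b) tend to $1$ as $p\to\infty$.

**Corollary 8.** *The optimal worst-case ratio of a single peeling order over all real $p\ge1$ is*
$$
\Theta\!\left(\frac{\sqrt{\log n}}{(\log\log n)^{3/2}}\right)
$$
*on graphs with $n$ nodes. On graphs of degeneracy at most $\kappa$, it is $\Theta(\sqrt{\log\kappa}/\log\log\kappa)$ as $\kappa\to\infty$. AllPeel attains both bounds.*

*Proof.* For the upper bounds, put $\vartheta=1-1/p$, so that $t=p\vartheta$. Let $(\nu,R)$ be either $(3/2,\ln n)$ or $(1,\ln(4\kappa))$, and assume $R\ge e$. Then $B(p)\le p^\nu(1+\vartheta^\nu\sqrt R)$. The factor $(C(p+1)p^\nu)^{1/p}$ is bounded by an absolute constant. The remaining factor satisfies
$$
(1+\vartheta^\nu\sqrt R)^{1-\vartheta}\le1+\sqrt R\cdot\vartheta^{-\nu\vartheta}\cdot\vartheta^\nu e^{-\vartheta(\ln R)/2}=O\big(\sqrt R/(\ln R)^\nu\big).
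$$
Here we used $\vartheta^{-\vartheta}\le e^{1/e}$ and the boundedness of $y^\nu e^{-y/2}$ for $y\ge0$.

For the lower bounds, apply Theorem 5 with large $k$, $s=1$ and $\delta=1/\ln k$. Then $\theta=1/(1+\ln k)$, and every order has, at some exponent, ratio at least
$$
(\theta k/256)^{1/(1+2\delta)}\ge k^{-2\delta}\,\theta k/256=\Omega(k/\log k).
$$
A degeneracy bound $\kappa$ allows $k=\Theta(\sqrt{\log\kappa})$. A bound of $n$ nodes allows $k=\Theta(\sqrt{\log n/\log\log n})$. Padding with isolated nodes gives exactly $n$ nodes and helps no order. ∎

## 5 Related Work

The objective, the exact solver, GenPeel and the question answered here are due to Veldt, Benson and Kleinberg [13]. Chekuri, Quanrud and Torres [5] analyzed iterated peeling for supermodular functions, which covers each fixed $p\ge1$. Chekuri and Torres [6] and Fan, Li and Peng [7] gave near-linear time versions of GenPeel. For $p<1$, Chandrasekaran, Chekuri, Torres and Zhu [4] proved NP-hardness, and the minimum-degree order has ratio $2$ for all $p\le1$ at once [4, 6]. This last result is the closest earlier simultaneous guarantee that we know. Corollary 8 shows that no constant guarantee of this kind holds for $p\ge1$.

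Small families of solutions that cover all $L_p$ norms, called portfolios, have been studied for other problems by Golovin et al. [8] and by Gupta, Moondra and Singh [9], with bounds of logarithmic size. Theorem 3(c) is a result of this type. The square-root count in Lemma 2 comes from the tangent approximation of convex functions, as in Burkard, Hamacher and Rote [3] and Rote [12]. Lemma 1 is the familiar weighted dovetailing argument of universal search [10]. Concatenating solutions of geometrically growing size is standard in incremental maximization [2], where the objective is fixed and the cardinality is unknown.

## 6 Conclusion and Discussion

One peeling order can approximate every $p$-mean objective with $p\ge1$, and we have found the cost of doing so up to a constant factor. The cost is unbounded but grows very slowly. The hardest exponents lie at distance about $1/\log\log n$ from the classical case $p=1$.

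Our results are asymptotic. The constant in Theorem 7 is large, we have not tried to optimize it, and we report no experiments. It would be useful to find a simple greedy deletion rule with the same guarantee. We also do not know whether the ratio $2$ for integer exponents in Theorem 3(a) is optimal.

## Appendix A: Tightness of the Guarantees

**Theorem 7 is tight on every interval.** Fix $\delta>0$ and bounds $\kappa_0,\Delta_0\ge2$. Let $B_0$ be the function (1) with $\kappa_0,\Delta_0$ in place of $\kappa,\Delta$. We claim that there is a graph with $\kappa\le\kappa_0$ and $\Delta\le\Delta_0$ on which every order $\pi$ satisfies
$$
C(p+1)B_0(p)\le O(p^4)\,L_\pi(p)\qquad\text{for some }p\in[1+\delta,1+2\delta].
$$
The $p$-th root of $O(p^4)$ is bounded by an absolute constant. So even an order designed for this interval alone cannot improve the worst-case ratio of AllPeel there by more than a constant factor.

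To prove the claim, put
$$
\theta=\frac{\delta}{1+\delta},\qquad R=\sqrt{\min\{\ln(4\kappa_0),\ \theta\ln\Delta_0\}},\qquad k=\lfloor R/6\rfloor .
$$
On the interval we have $t\le2\delta\le2\theta p$, so $B_0(p)\le1+(2p)^{3/2}\theta R$.

If $k<\max\{1,\delta\}$, then $R<6(k+1)\le12p$. The claim then holds for any graph within the bounds, because $L_\pi\ge1$.

Otherwise, take the graph of Theorem 5. It respects the bounds, because $16k^2\le\frac49\ln(4\kappa_0)\le\log_2\kappa_0$ and $36k^2/\theta\le\ln\Delta_0\le\log_2\Delta_0$. Since $k\ge R/12$, every order has $L_\pi(p)\ge\max\{1,\theta R/3072\}$ at some $p$ in the interval. This proves the claim.

**The threshold in Theorem 3(b) is tight.** Apply Theorem 5 with an integer $\delta\ge2$, $k=2048\delta$ and $s=1$. Then $\theta\ge1/2$. Every order has loss at least $4\delta>p+1$ at some $p\in[1+\delta,1+2\delta]$. Since $\log_2\kappa\le\log_2n\le72k^2$, this exponent is $\Omega(\sqrt{\log n})$, and hence $\Omega(\sqrt{\log\kappa})$. So the guarantee $(p+1)^{1/p}$ cannot always be kept by one order above a threshold of smaller order.

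**The dependence on $\Delta$ in Theorem 3(c) is tight.** Apply Theorem 5 with $\delta=1$. Suppose that $s$ orders together give ratio at most $\alpha$ for every $p\in[2,3]$. Then $\alpha^3\ge k/(512s)$, so $s=\Omega(\sqrt{\log n}/\alpha^3)$. For any constant ratio, $\Omega(\sqrt{\log n})$ entire peeling orders are therefore necessary in the worst case, while $O(\sqrt{\log n})$ single sets suffice.
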